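\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ha}{H_{\rm a}}
\newcommand{\Hp}{H_{\rm p}}

\title{Extraction of available storage through the port\\
of stochastic linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The available storage of a linear system with multiplicative noise is defined
through inputs that may depend on the driving Brownian motions. We ask how much
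of it can be drawn by a sample-and-hold load that knows the initial state and
afterwards observes only the port variables, without measurement error. For all
coefficients outside a proper algebraic set, such loads come arbitrarily close
to the full amount, even with one port and any number of noise sources. For
reachable systems, the stochastic KYP inequality is therefore necessary for
passivity at the port to persist under small perturbations. Without
perturbations it is not necessary. We give two-state oscillators with one port,
one Brownian motion, and a common infeasible KYP inequality, exactly one of
which is passive at its port. Deciding passivity at the port is coNP-hard.
\end{abstract}

\section{Introduction}

A passive system can deliver only a limited amount of energy, and its available
storage quantifies this limit. Our subject is the It\^o system
\begin{equation}
\label{eq:system}
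\begin{aligned}
dx(t)&=(Ax(t)+Bu(t))\,dt+\sum_{j=1}^q(A_jx(t)+B_ju(t))\,dW_j(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
with state $x(t)\in\R^n$, port variables $u(t),y(t)\in\R^m$, and supply rate
$u^\top y$. Its Kalman--Yakubovich--Popov (KYP) inequality reads
\begin{equation}
\label{eq:kyp}
X\succeq0,\quad
\mathcal M(X):=
\begin{bmatrix}
A^\top X+XA&XB-C^\top\\ B^\top X-C&-D-D^\top
\end{bmatrix}
+\sum_{j=1}^q
\begin{bmatrix}A_j^\top\\ B_j^\top\end{bmatrix}
X\begin{bmatrix}A_j&B_j\end{bmatrix}
\preceq0.
\end{equation}
By the theory of Ackermann, Kruse, and Tappe \cite{AKT}, which extends that of
Willems \cite{Willems}, the available storage $\Ha$ is finite exactly when
\eqref{eq:kyp} is feasible. It is then given by the least solution $X_-$.
Ackermann and Reis \cite{AR} compute $X_-$ by deflation and Newton's method.

Their algorithm starts by connecting a resistor $u=-Ky$ to the port. It then
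improves this feedback by state feedbacks, which is legitimate because the
inputs admitted in \cite[Assumption~2.4]{AR} may depend on the entire past of
$W$. A device attached to the port, however, has access to $u$ and $y$ only.
We call the supremum of the energy that such devices can draw the \emph{port
storage} $\Hp$. Our question is whether $\Hp=\Ha$, and whether finiteness of
$\Hp$ forces \eqref{eq:kyp} to be feasible.

Without noise there is nothing to prove, since the initial state and the input
determine the trajectory. With noise, the number $q$ of unobserved sources may
far exceed the number $m$ of outputs. Experience with additive noise then
suggests a nonzero filtering error, and hence $\Hp<\Ha$ as the typical case.

Linear output feedback under multiplicative noise is studied in
\cite{Damm,HP,Todorov}. Differentiating noise-free components of an observation
is a classical device in filtering \cite{BJ}. That quadratic variation carries
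further information is used in \cite{CKX,JL}, and iterated covariations occur in
Yor's study of the filtrations of quadratic Brownian martingales \cite{Yor}.
Generic reconstruction of a deterministic state from a scalar output goes back
to \cite{Aeyels,Takens}. We build on these ideas. We are not aware of an earlier
generic reconstruction theorem within the finite-dimensional family
\eqref{eq:system}, or of a comparison between \eqref{eq:kyp} and passivity with
respect to nonlinear output feedback.

We show that equality is the typical case. For any $n,m,q\ge1$, we have
$\Hp=\Ha$ outside a proper algebraic set of coefficients. The same holds within
the class of systems without control-dependent noise. The load adds a small
dither to its input, pauses briefly, and reads the state from iterated
covariations of the output. For a reachable system with one Brownian motion, it
is enough that $A_1$ has nonzero trace and forms an observable pair with a row
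of $C$. We deduce a converse KYP result that involves port variables only: a
reachable system whose port storage stays finite under small perturbations
satisfies \eqref{eq:kyp}.

The exceptional set contains a standard model, the damped oscillator with
randomly fluctuating frequency. A reflection symmetry hides the sign of one
state from every load, and $\Hp<\Ha$ away from the origin. For suitable output
coefficients, the port storage is finite although \eqref{eq:kyp} is infeasible.
This oscillator belongs to a family whose members share the same map
$\mathcal M$, while all other members satisfy $\Hp=\Ha$. Hence no condition on
$\mathcal M$ characterizes passivity at the port. The family also shows that
linear loads may fall short where nonlinear ones succeed. Finally, deciding
finiteness of $\Hp$ is coNP-hard, even for stable, reachable, and observable
systems.

Section~\ref{sec:prelim} defines loads and port storage.
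Section~\ref{sec:reconstruction} gives an algebraic criterion for $\Hp=\Ha$, and
Section~\ref{sec:generic} proves that it holds generically. The oscillator is
analyzed in Section~\ref{sec:oscillator}, and the hardness result is proved in
Section~\ref{sec:complexity}.

\section{Available storage and port storage}
\label{sec:prelim}

We fix a standard Brownian motion $W=(W_1,\ldots,W_q)$ on a probability space
$(\Omega,\mathcal F,\PP)$ and write $(\mathcal F_t)_{t\ge0}$ for its augmented
filtration. Initial states $x(0)=x_0$ are deterministic.

\paragraph{Notation.}
The symbols $\preceq$ and $\prec$ refer to the Loewner order, $\|\cdot\|$ is the
Euclidean norm, and $e_i$ is the $i$th unit vector. The Jacobian of a polynomial
map $h$ is $\partial h$. By $\mathcal Y_t$ we denote the $\sigma$-field generated
by $Cx(s)$, $s\le t$, and the null sets. Stability always means exponential
mean-square stability for $u=0$.

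\begin{definition}
System \eqref{eq:system} is \emph{reachable} if $\R^n$ is the only subspace that
contains the ranges of $B,B_1,\ldots,B_q$ and is invariant under
$A,A_1,\ldots,A_q$.
\end{definition}

Reachability is an open condition, and it holds whenever $(A,B)$ is
controllable.

\subsection{Available storage}

Let $\mathcal A$ consist of the progressively measurable inputs with
$\E\int_0^T\|u\|^2dt<\infty$ for every $T$. Put
\[
\mathcal E_T(x_0,u)=-\E\int_0^Tu(t)^\top y(t)\,dt,
\qquad
\Ha(x_0)=\sup_{T>0,\ u\in\mathcal A}\mathcal E_T(x_0,u).
\]
With $z=(x,u)$, It\^o's formula gives, for symmetric $X$,
\begin{equation}
\label{eq:balance}
2\mathcal E_T(x_0,u)=x_0^\top Xx_0-\E[x(T)^\top Xx(T)]
+\E\int_0^Tz^\top\mathcal M(X)z\,dt.
\end{equation}
Thus feasibility of \eqref{eq:kyp} makes $\Ha$ finite. We need the following
converse. Its first part is due to \cite{AKT}, see \cite[Proposition~2.5]{AR},
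and its second part follows from \cite[Proposition~2.5 and Theorem~4.5]{AR}.

\begin{proposition}
\label{prop:known}
If $\Ha$ is finite on $\R^n$, then \eqref{eq:kyp} has a least solution $X_-$,
and $\Ha(x)=\frac12x^\top X_-x$. Suppose in addition that the system is stable,
$(C,A)$ is observable, all $B_j$ vanish, and $R=D+D^\top\succ0$. Then
$X_-\succ0$ and
\[
z^\top\mathcal M(X_-)z=-(u-\Gamma x)^\top R(u-\Gamma x),
\qquad \Gamma=R^{-1}(B^\top X_--C).
\]
\end{proposition}

\begin{lemma}
\label{lem:closed}
If a reachable system is a limit of systems with feasible KYP inequalities, then
its own KYP inequality is feasible.
\end{lemma}

\begin{proof}
Let $X_k$ be solutions for the approximating systems. It suffices to show that
they are bounded. Otherwise a subsequence of $X_k/\|X_k\|$ converges to a matrix
$Z\ne0$ that solves \eqref{eq:kyp} for the limit system with $C$ and $D$
replaced by zero. The lower-right block gives $ZB_j=0$, and the off-diagonal
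block then gives $ZB=0$. For $x\in\ker Z$, the upper-left block gives first
$ZA_jx=0$ and then $ZAx=0$. Reachability yields $\ker Z=\R^n$, a contradiction.
\end{proof}

\subsection{Loads}

A device that sets $u$ and measures $y$ knows $Cx=y-Du$. We let it update its
input at discrete times, so that the closed loop is always well posed.

\begin{definition}
\label{def:load}
A \emph{load} consists of times $0=t_0<\dots<t_N=T$ and Borel maps
$\kappa_i\colon C([0,t_i];\R^m)\to\R^m$. It generates the input
\[
u(t)=\kappa_i\bigl(Cx|_{[0,t_i]}\bigr)\quad\text{for }t_i\le t<t_{i+1},
\qquad u(t)=0\quad\text{for }t\ge T.
\]
It is \emph{affine} if each $\kappa_i$ is an affine function of finitely many
values of its argument. The \emph{port storage} $\Hp(x_0)$ is the supremum of
$\mathcal E_T(x_0,u)$ over all loads whose input lies in $\mathcal A$. The
system is \emph{port passive} if $\Hp$ is finite on $\R^n$.
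\end{definition}

The closed loop is solved one interval at a time, so its solution is unique
pathwise and in law. Clearly $0\le\Hp\le\Ha$.

\begin{remark}[Scaling and restarting]
\label{rem:restart}
If $(x,u)$ is generated by a load, then so is $(\lambda x,\lambda u)$ for every
$\lambda>0$. Moreover, freezing the path of $Cx$ on $[0,t]$ turns the remainder
of a load into a load for the initial state $x(t)$. Let $\ell$ and $\psi$ be
positive semidefinite quadratic forms such that
$\E\int_0^1\ell(x,u)\,ds\ge\psi(x_0)$ for all initial states and loads.
Conditioning on $\mathcal F_t$ then gives
$\E\int_t^{t+1}\ell(x,u)\,ds\ge\E[\psi(x(t))]$ for every load and every $t\ge0$.
\end{remark}

\section{State reconstruction from the port}
\label{sec:reconstruction}

\subsection{Readable polynomials}

For polynomials $f,g$ on $\R^n$, define
\[
\langle f,g\rangle=\sum_{j=1}^q(\nabla f^\top A_jx)(\nabla g^\top A_jx),
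\qquad
\mathcal Lf=\nabla f^\top Ax+\frac12\sum_{j=1}^q(A_jx)^\top\nabla^2f\,A_jx .
\]
Let $\mathcal O$ be the smallest algebra of polynomials that contains the
constants and the entries of $Cx$ and obeys two rules.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item If $f,g\in\mathcal O$, then $\langle f,g\rangle\in\mathcal O$.
\item If finitely many $f_i,g_i\in\mathcal O$ satisfy
$\sum_ig_i\nabla f_i^\top A_jx\equiv0$ for all $j$, then
$\sum_ig_i\mathcal Lf_i\in\mathcal O$.
\end{enumerate}

\begin{lemma}
\label{lem:read}
If $u=0$ on $[s,t)$, then $f(x(r))$ is $\mathcal Y_r$-measurable for all
$f\in\mathcal O$ and $r\in(s,t]$.
\end{lemma}

\begin{proof}
The polynomials with this property form an algebra containing the constants and
the entries of $Cx$. Let $s<s'<r$. By It\^o's formula,
$\int_{s'}^r\langle f,g\rangle(x)\,d\tau$ is the covariation of $f(x)$ and $g(x)$
on $[s',r]$. In the situation of (R2), the martingale terms cancel and
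\[
\int_{s'}^r\sum_i(g_i\mathcal Lf_i)(x)\,d\tau
=\sum_i\int_{s'}^rg_i(x)\,df_i(x).
\]
Both integrals are therefore limits in probability of
$\mathcal Y_r$-measurable sums. Dividing by $r-s'$ and letting $s'\uparrow r$
shows that the algebra obeys both rules.
\end{proof}

\begin{definition}
System \eqref{eq:system} is \emph{readable} if some polynomial map $h$ with
entries in $\mathcal O$ is injective on $\R^n\setminus\mathcal N$, where
$\mathcal N$ is a Borel set of Lebesgue measure zero.
\end{definition}

\subsection{Avoiding a null set}

The law of $x(t)$ may be singular and could be concentrated on $\mathcal N$. A
small deterministic dither prevents this. The proof adapts the zero--one
argument for invertibility of the Malliavin matrix \cite{Bismut}.

\begin{lemma}
\label{lem:dither}
Let the system be reachable, and let $\mathcal N\subset\R^n$ be a Borel null
set. Fix $x_0$, $u\in\mathcal A$, $0\le s<s'\le t$, and $\delta>0$. There is a
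deterministic step function $\vartheta$, supported in $[s,s')$ and bounded by
$\delta$, such that the state generated by $u+\vartheta$ satisfies
$\PP(x(t)\in\mathcal N)\le\delta$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the fundamental matrix of the zero-input equation with
$\Psi(s)=I$. It is invertible, and
\[
d\Psi^{-1}=\Psi^{-1}\Bigl(\Bigl(\sum_jA_j^2-A\Bigr)dr-\sum_jA_j\,dW_j\Bigr).
\]
By variation of constants, adding $\vartheta$ changes $x(t)$ by
$\Psi(t)\int_s^{s'}dM\,\vartheta$, where $M(s)=0$ and
\[
dM=\Psi^{-1}\Bigl(\Bigl(B-\sum_jA_jB_j\Bigr)dr+\sum_jB_j\,dW_j\Bigr).
\]
Let $\mathcal V_r$ be spanned by the columns of the matrices $M(r')$,
$s\le r'\le r$. By Blumenthal's law, $\mathcal V=\bigcap_{r>s}\mathcal V_r$ is
almost surely constant. Let $w\perp\mathcal V$. Since $\dim\mathcal V_r$ is
integer valued, the stopping time $\tau=\inf\{r\ge s\mid w^\top M(r)\ne0\}$
exceeds $s$ almost surely. Consider the subspace of all $b\in\R^n$ for which
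$w^\top\Psi^{-1}b$ vanishes almost surely on $[s,\tau)$. The drift and diffusion
coefficients of a vanishing It\^o process vanish. Hence this subspace contains
the ranges of all $B_j$ and of $B-\sum_jA_jB_j$, and it is invariant under all
$A_j$ and under $\sum_jA_j^2-A$. By reachability it is $\R^n$. Evaluation at
$r=s$ gives $w=0$, so $\mathcal V=\R^n$.

As $M$ is continuous, the columns of its increments over a sufficiently fine
dyadic partition of $[s,s']$ span $\R^n$ with probability at least $1-\delta$.
Identify step functions on this partition with their vectors of values. Then
$x(t)=\zeta+G\vartheta$, where $\zeta$ and $G$ are random and do not depend on
$\vartheta$. Whenever $G$ is surjective, the set of $\vartheta$ with
$\zeta+G\vartheta\in\mathcal N$ is null. By Fubini's theorem,
$\PP(x(t)\in\mathcal N)\le\delta$ for almost every $\vartheta$.
\end{proof}

\subsection{Equality of the two storages}

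\begin{theorem}
\label{thm:criterion}
Let \eqref{eq:system} be readable, and suppose that it is reachable or that one
can take $\mathcal N=\emptyset$. Then $\Hp(x_0)=\Ha(x_0)$ for every
$x_0\in\R^n$, including the case $\Ha(x_0)=\infty$.
\end{theorem}

\begin{proof}
The functional $\mathcal E_T(x_0,\cdot)$ is continuous in the mean-square norm,
and adapted step processes with finitely many values are dense. It thus suffices
to prove $\Hp(x_0)\ge\mathcal E_T(x_0,u^*)$ when $u^*\in\mathcal A$ is constant
on the intervals of a grid $0=t_0<\dots<t_N=T$ and takes values in a finite set
$U$.

Set $V_N=0$. For $\xi\in\R^n$ and deterministic $v\in L^2(t_i,t_{i+1};\R^m)$,
define recursively
\[
Q_i(\xi,v)=\E\Bigl[V_{i+1}(x(t_{i+1}))-\int_{t_i}^{t_{i+1}}v^\top y\,dt\Bigr],
\qquad
V_i(\xi)=\max_{v\in U}Q_i(\xi,v).
\]
Here the system starts from $x(t_i)=\xi$ with input $v$, and elements of $U$ are
viewed as constant functions. By induction, $Q_i$ and $V_i$ are continuous and
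grow at most quadratically. Let $\pi_i\colon\R^n\to U$ be a Borel maximizer. If
the restriction $v_i$ of an input $u$ to $[t_i,t_{i+1})$ is
$\mathcal F_{t_i}$-measurable and finitely valued for each $i$, then
conditioning and telescoping give
\begin{equation}
\label{eq:telescope}
\mathcal E_T(x_0,u)-V_0(x_0)
=\sum_{i=0}^{N-1}\E\bigl[Q_i(x(t_i),v_i)-V_i(x(t_i))\bigr].
\end{equation}
In particular, $\mathcal E_T(x_0,u^*)\le V_0(x_0)$.

By the Lusin--Souslin theorem, there is a Borel map $g$ with $g(h(x))=x$ for
$x\notin\mathcal N$. For small $\delta>0$ we construct a load one interval at a
time, starting from $\widehat x_0=x_0$. Given a $\mathcal Y_{t_i}$-measurable
estimate $\widehat x_i$, put
\[
v_i=\pi_i(\widehat x_i)+\vartheta_i\ \text{ on }[t_i,t_{i+1}-\delta),
\qquad
v_i=0\ \text{ on }[t_{i+1}-\delta,t_{i+1}).
\]
The step function $\vartheta_i$ is bounded by $\delta$ and chosen by
Lemma~\ref{lem:dither} so that $\PP(x(t_{i+1})\in\mathcal N)\le\delta$. If
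$\mathcal N=\emptyset$, we take $\vartheta_i=0$. By Lemma~\ref{lem:read},
\[
\widehat x_{i+1}=g\bigl(h(x(t_{i+1}))\bigr)
\]
is $\mathcal Y_{t_{i+1}}$-measurable. It is thus almost surely a Borel function
of the observed path, and the construction defines a load on a refined grid.

We have $\PP(\widehat x_i\ne x(t_i))\le\delta$. Consequently
$\|v_i-\pi_i(x(t_i))\|_{L^2}\to0$ in probability as $\delta\to0$. The inputs are
bounded uniformly in $\delta$, and so are the fourth moments of the states.
Hence the random variables in \eqref{eq:telescope} tend to zero in probability
and are uniformly integrable. This proves $\Hp(x_0)\ge V_0(x_0)$.
\end{proof}

\begin{remark}[Finitely many samples and other costs]
The decision $\pi_i(\widehat x_i)$ takes finitely many values. With probability
at least $1-\delta$, it therefore agrees with a function of finitely many
samples of $Cx$, and the proof allows this replacement at each stage. The proof
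also applies when $u^\top y$ is replaced by any quadratic form in $(x,u)$.
\end{remark}

\begin{remark}[Two examples]
If all $A_j$ vanish, then (R2) produces the entries of $CA^kx$. Thus $\Hp=\Ha$
for purely control-dependent noise whenever $(C,A)$ is observable. In the chain
of \cite[Section~7.1]{AR}, the matrix $A$ is tridiagonal with nonzero
off-diagonal entries, both end coordinates are outputs, and $A_1$ acts on one
interior coordinate. Applying (R2) from both ends produces all coordinates, so
$\Hp=\Ha$ there as well.
\end{remark}

\section{Generic readability and necessity of the KYP inequality}
\label{sec:generic}

Only one output is used in this section. Let $c^\top$ be a fixed row of $C$, and
define elements of $\mathcal O$ by
\[
h_0=c^\top x,\qquad h_{k+1}=\langle h_0,h_k\rangle .
\]
The polynomial $h_k$ is homogeneous of degree $k+1$ in $x$. Its coefficients are
polynomials in $\theta=(c,A_1,\ldots,A_q)$ and do not involve $A$.

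\subsection{One Brownian motion}

\begin{proposition}
\label{prop:one-noise}
Let $q=1$ and let $(c^\top,A_1)$ be observable. If the characteristic polynomial
of $A_1$ is neither even nor odd, then the system is readable. This applies in
particular if $A_1$ has nonzero trace.
\end{proposition}

\begin{proof}
Put $p_k=c^\top A_1^kx$. The map $f\mapsto\langle h_0,f\rangle$ is a derivation
that sends $p_k$ to $p_1p_{k+1}$. By induction,
\begin{equation}
\label{eq:triangular}
h_0=p_0,\qquad h_1=p_1^2,\qquad
h_k=2p_1^kp_k+r_k(p_1,\ldots,p_{k-1})\quad(k\ge2),
\end{equation}
where the right-hand sides are polynomials that are invariant under the
simultaneous substitution $p_i\mapsto(-1)^ip_i$.

Suppose that $h_0,\ldots,h_n$ agree at $x$ and $x'$, and that $p_1(x)\ne0$. Then
\eqref{eq:triangular} gives a sign $\sigma$ with $p_k(x')=\sigma^kp_k(x)$ for
$0\le k\le n$. If $\sigma=1$, observability yields $x'=x$. If $\sigma=-1$, then
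the characteristic polynomial $\omega$ of $A_1$ satisfies
\[
c^\top\omega(-A_1)x=c^\top\omega(A_1)x'=0.
\]
The polynomial $\omega(-s)-(-1)^n\omega(s)$ is nonzero and has degree less than
$n$, so $c^\top\omega(-A_1)\ne0$ by observability. The hypotheses also imply
$c^\top A_1\ne0$. Hence $(h_0,\ldots,h_n)$ is injective outside two hyperplanes.
\end{proof}

\subsection{Arbitrarily many Brownian motions}

We use standard facts from algebraic geometry, see \cite{BPR}. Projections
preserve semialgebraic sets over $\R$ and constructible sets over $\mathbb C$. A
semialgebraic null set lies in the zero set of a nonzero polynomial, and so does
a constructible set that misses a nonempty Euclidean open set.

\begin{theorem}
\label{thm:generic}
Let $n,m,q\ge1$. There is a nonzero real polynomial $\chi$ in the entries of
$A,A_1,\ldots,A_q$, and $c$ such that every reachable system with $\chi\ne0$
satisfies $\Hp=\Ha$ on $\R^n$.
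\end{theorem}

\begin{proof}
We construct a map $h$ with entries in $\mathcal O$ and a nonzero real
polynomial $p(\theta,A,x)$ such that, for all $\theta$ and $A$, the map $h$ is
injective on $\{x\mid p(\theta,A,x)\ne0\}$. Any nonzero coefficient of $p$,
viewed as a polynomial in $x$, can then serve as $\chi$ by
Theorem~\ref{thm:criterion}. Write $F=(h_0,\ldots,h_{n-1})$.

\emph{Case $q<n$.} Here some components of the drift are free of noise. Let
\[
\Sigma(x)=\partial F(x)\begin{bmatrix}A_1x&\cdots&A_qx\end{bmatrix},
\qquad G=\Sigma\Sigma^\top .
\]
The entries of $G$ lie in $\mathcal O$ by (R1). Let $\lambda_1,\ldots,\lambda_q$
be its $q$ largest eigenvalues, and set $\Pi=\prod_{i=1}^q(\lambda_iI-G)$. The
other eigenvalues vanish, so the elementary symmetric functions of the
$\lambda_i$ are polynomials in the entries of $G$. Thus $\Pi$ has entries in
$\mathcal O$. Moreover $\Pi G=0$, and hence $\Pi\Sigma=0$. By (R2), all entries
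of
\[
h=(F,\,G,\,\Pi\,\mathcal LF)
\]
belong to $\mathcal O$.

Let $\mathcal U_\theta$ be the set of $x$ for which $c^\top x\ne0$, the matrix
$\partial F(x)$ is invertible, and $A_1x,\ldots,A_qx$ are linearly independent.
Each of these conditions holds for almost every $(\theta,x)$. For the second
one, take $(c^\top,A_1)$ observable and $A_j=0$ for $j\ge2$. Then
\eqref{eq:triangular} shows that $\det\partial F$ is not the zero polynomial. On
$\mathcal U_\theta$, the matrix $G$ has rank $q<n$, so $\Pi$ is a nonzero
multiple of the projector onto $\ker G\ne\{0\}$.

Fix $\theta$ and $x\in\mathcal U_\theta$. Since $F$ is locally injective on
$\mathcal U_\theta$, at most countably many
$x'\in\mathcal U_\theta\setminus\{x\}$ share the values $F(x)$ and $G(x)$. These
points do not depend on $A$. Each is linearly independent of $x$, because
$c^\top x'=c^\top x\ne0$. Write $\mathcal LF=\partial F\,Ax+\beta$, where $\beta$
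does not depend on $A$. Then $h(x')=h(x)$ requires
\[
\Pi(x)\bigl(\partial F(x)Ax-\partial F(x')Ax'+\beta(x)-\beta(x')\bigr)=0 .
\]
The vectors $Ax$ and $Ax'$ can be prescribed independently, and
$\Pi(x)\partial F(x)\ne0$. This affine equation therefore holds only for a null
set of matrices $A$.

Now consider the set of triples $(\theta,A,x)$ for which
$x\notin\mathcal U_\theta$, or $h(x')=h(x)$ for some
$x'\in\mathcal U_\theta\setminus\{x\}$. It is semialgebraic, and it is null by
Fubini's theorem. We choose $p\ne0$ vanishing on it.

\emph{Case $q\ge n$.} Take $h=(h_0,\ldots,h_{2n-1})$ and allow $\theta$ and $x$
to be complex. Let $\theta_*$ be given by $c_i=4^i$ and
$A_i=2^{-i}e_ie_i^\top$ for $i\le n$, and by $A_j=0$ for $j>n$. For these data,
$\langle h_0,f\rangle=\sum_ix_i^2\,\partial f/\partial x_i$, and so
\[
h_k(x)=k!\sum_{i=1}^n4^ix_i^{k+1}.
\]
If $h(x)=h(x')$, then the measure $\sum_i4^i(\delta_{x_i}-\delta_{x_i'})$ has at
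most $2n$ atoms, and its moments of orders $0,\ldots,2n$ vanish. By
Vandermonde's determinant it is zero. Distinct subsets of $\{4,\ldots,4^n\}$ have
distinct sums, so $x=x'$. Thus $h$ is injective on $\mathbb C^n$ for
$\theta=\theta_*$, and it vanishes only at the origin. Fix $x_*$ with distinct
coordinates. Then $\partial F(x_*)$ is invertible, again by Vandermonde's
determinant.

We claim that the constructible set
\[
\mathcal B=\{(\theta,x)\mid h(x')=h(x)
\text{ for some }x'\in\mathbb C^n\setminus\{x\}\}
\]
misses a neighborhood of $(\theta_*,x_*)$. Otherwise there are
$(\theta_\nu,x_\nu)\to(\theta_*,x_*)$ with partners $x_\nu'\ne x_\nu$. If the
partners were unbounded, then by homogeneity a limit point of
$x_\nu'/\|x_\nu'\|$ would be a nonzero root of $h$ at $\theta_*$. They are
therefore bounded, and injectivity gives $x_\nu'\to x_*$. This contradicts the
local injectivity of $(\theta,x)\mapsto(\theta,F(x))$ at $(\theta_*,x_*)$.

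Hence a nonzero complex polynomial vanishes on $\mathcal B$. Its squared modulus,
restricted to real arguments, is the required $p$.
\end{proof}

The matrices $B$, $B_j$, and $D$ are restricted only through reachability. Since
controllability of $(A,B)$ is generic, the equality $\Hp=\Ha$ is generic for
every fixed choice of $B_1,\ldots,B_q$ and $D$.

\subsection{Robust port passivity}

\begin{theorem}
\label{thm:robust}
Let \eqref{eq:system} be reachable. If all sufficiently small perturbations of
$A,A_1,\ldots,A_q$, and $C$ give port passive systems, then \eqref{eq:kyp} is
feasible. Conversely, if $\mathcal M(X)\prec0$ for some $X\succeq0$, then all
nearby systems are port passive.
\end{theorem}

\begin{proof}
Approximate the system by reachable, port passive systems with $\chi\ne0$. Their
KYP inequalities are feasible by Theorem~\ref{thm:generic} and
Proposition~\ref{prop:known}, so Lemma~\ref{lem:closed} applies. The converse
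follows from \eqref{eq:balance}, since $\mathcal M(X)\prec0$ is an open
condition on the coefficients.
\end{proof}

\section{An oscillator with inaccessible storage}
\label{sec:oscillator}

Fix $a>\frac12$, $\mu\ne0$, and a real number $b\ne0$. For $\varepsilon,d\in\R$,
consider the system with $n=2$, $m=q=1$, and
\begin{equation}
\label{eq:oscillator}
\begin{gathered}
A=-\bigl(a+\tfrac12\varepsilon^2\bigr)I+(\mu-\varepsilon)\mathsf J,
\qquad A_1=\mathsf J+\varepsilon I,
\qquad \mathsf J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\\
B=e_1,\qquad B_1=0,\qquad C=be_1^\top,\qquad D=d.
\end{gathered}
\end{equation}
For $\varepsilon=0$ this is a damped version of Kubo's oscillator \cite{Kubo},
whose frequency is $\mu$ plus white noise. Expanding the products gives
\begin{equation}
\label{eq:same}
A^\top X+XA+A_1^\top XA_1
=-2aX+\mu(\mathsf J^\top X+X\mathsf J)+\mathsf J^\top X\mathsf J .
\end{equation}
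Thus $\mathcal M$ does not depend on $\varepsilon$. Taking $X=I$ shows that the
system is stable, and that \eqref{eq:kyp} is feasible for all large $d$. In the
collocated case $b=1$ it is feasible for every $d\ge0$.

The system is reachable, $(C,A_1)$ is observable, and $A_1$ has trace
$2\varepsilon$. Proposition~\ref{prop:one-noise} and
Theorem~\ref{thm:criterion} therefore give
\begin{equation}
\label{eq:equal}
\Hp=\Ha\qquad\text{for }\varepsilon\ne0 .
\end{equation}

\subsection{Lower bounds for the loss}

In this subsection, let $d>0$ be such that \eqref{eq:kyp} is feasible.
Proposition~\ref{prop:known}, applied with $\varepsilon=0$, provides $X_-\succ0$
and $\Gamma=[\Gamma_1\ \Gamma_2]$. We have $\Gamma_2\ne0$. Indeed, otherwise
$X=X_-$ would be diagonal, and the second column of \eqref{eq:same} would vanish.
This means $\mu(X_{22}-X_{11})=0$ and $X_{11}=2aX_{22}$, which is incompatible
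with $X\succ0$.

Put $v=u-\Gamma x$. The input of a load vanishes after time $T$, so
\eqref{eq:balance} and stability yield
\begin{equation}
\label{eq:loss}
\mathcal E_T(x_0,u)=\Ha(x_0)-d\,\E\int_0^\infty v^2\,dt
\end{equation}
for every load with input in $\mathcal A$. Let $x^*$ solve
\[
dx^*=(A+B\Gamma)x^*\,dt+A_1x^*\,dW,\qquad x^*(0)\ne0 .
\]
It never vanishes, and its polar angle satisfies
$d\varphi=\beta(\varphi)\,dt+dW$ with a bounded function $\beta$. By Girsanov's
theorem, the law of $\varphi-\varphi(0)$ on $[0,1]$ is equivalent to Wiener
measure. The usual estimate for linear equations gives a constant $K$ with
\begin{equation}
\label{eq:near}
\E\sup_{t\le1}\|x(t)-x^*(t)\|^2
\le K\Bigl(\|x_0-x^*(0)\|^2+\E\int_0^1v^2\,dt\Bigr).
\end{equation}
The next proof rests on the sign ambiguity familiar from Tanaka's equation.

\begin{lemma}
\label{lem:reflection}
Let $\varepsilon=0$. There is $\eta>0$ such that
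$\E\int_0^1v^2\,dt\ge\eta\|x_0\|^2$ for all initial states and all loads.
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the measure, equivalent to $\PP$ on $\mathcal F_1$, under
which $\widetilde W(t)=W(t)+\mu t$ is a Brownian motion. The state equation is
\[
dx_1=(u-ax_1)\,dt-x_2\,d\widetilde W,
\qquad
dx_2=-ax_2\,dt+x_1\,d\widetilde W .
\]
For a given load, let $\tau$ be the first zero of $x_2$, truncated at $1$. Put
$\sigma=1$ on $[0,\tau]$ and $\sigma=-1$ afterwards. Then $(x_1,\sigma x_2)$
solves the same equations on $[0,1]$, driven by the $\mathbb Q$-Brownian motion
$\int\sigma\,d\widetilde W$. It does so with the same load, because the load
observes only $x_1$. By uniqueness in law, $(u,x_1,\sigma x_2)$ and
$(u,x_1,x_2)$ have the same distribution under $\mathbb Q$.

Suppose that the assertion fails. After scaling, there are unit initial states
and loads with $\E\int_0^1(v^k)^2dt\to0$. By \eqref{eq:near}, we may assume that
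the states $x^k$ converge uniformly on $[0,1]$, almost surely, to a process $x^*$
as above. Now $v^k\to0$ in $L^2(0,1)$ in $\mathbb Q$-probability. By the equality
of laws, the same holds for the reflected loss
$v^k+(1-\sigma^k)\Gamma_2x_2^k$. Since $\Gamma_2\ne0$, it follows that
\[
\int_{\tau_k}^1(x_2^k)^2\,dt\longrightarrow0\quad\text{in probability}.
\]
With positive probability, $x_2^*$ takes both signs on $[0,\frac12]$. On this
event $\tau_k\le\frac12$ for all large $k$, and so $x_2^*$ must vanish on
$[\frac12,1]$. The law of the polar angle excludes this almost surely.
\end{proof}

For $\varepsilon\ne0$ the symmetry is broken, but affine loads cannot exploit
this.

\begin{lemma}
\label{lem:affine}
For every $\varepsilon$ and every $x_0\ne0$, the infimum of $\E\int_0^1v^2\,dt$
over affine loads is positive.
\end{lemma}

\begin{proof}
Fix an affine load and consider $dx=(Ax+Bu)\,dt+dM$ for a continuous
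semimartingale $M$. Variation of constants on successive intervals gives
\[
v(t)=v_0(t)+\int_0^tk(t,s)\,dM(s),
\]
where $v_0$ and $k$ are deterministic, bounded on bounded sets, and independent
of $M$. Let $\phi(t)=\max\{t-\frac12,0\}$ and $g=\dot\phi e_2-\phi Ae_2$. The
forcing $dM=g\,dt$ adds $\phi e_2$ to the unforced state and leaves $Cx$ and $u$
unchanged. Hence
\[
\int_{1/2}^tk(t,s)g(s)\,ds=-\Gamma_2\phi(t),\qquad \tfrac12\le t\le1 .
\]
For the actual forcing $dM=A_1x\,dW$, the It\^o isometry gives
\[
\E[v(t)^2]\ge\int_0^tk(t,s)Q(s)k(t,s)^\top ds,
\qquad Q=A_1\E[xx^\top]A_1^\top .
\]
Let $x^*(0)=x_0$. The matrix $\E[x^*(s)x^*(s)^\top]$ is positive definite for
$s>0$, and $A_1$ is invertible. By \eqref{eq:near}, there is $\lambda>0$,
independent of the load, such that $Q\succeq\lambda I$ on $[\frac12,1]$ whenever
$\E\int_0^1v^2dt$ is sufficiently small. In that case the Cauchy--Schwarz
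inequality yields
$\E[v(t)^2]\ge\lambda\Gamma_2^2\phi(t)^2/\|g\|_{L^2(0,1)}^2$. This bound does not
depend on the load.
\end{proof}

\subsection{Port passivity without a KYP solution}

\begin{theorem}
\label{thm:oscillator}
Consider \eqref{eq:oscillator}. In {\rm(a)} and {\rm(b)}, assume that $d>0$ and
that \eqref{eq:kyp} is feasible.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\varepsilon\ne0$, then $\Hp=\Ha$, but the supremum over affine loads is
strictly smaller at every $x_0\ne0$.
\item If $\varepsilon=0$, then $\Hp(x_0)<\Ha(x_0)$ for every $x_0\ne0$. Moreover,
the system stays port passive when $d$ is decreased slightly.
\item If $b<0$, there is a nonempty open interval of values $d>0$ for which
\eqref{eq:kyp} is infeasible and the system is port passive precisely when
$\varepsilon=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines \eqref{eq:equal}, \eqref{eq:loss}, and
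Lemma~\ref{lem:affine}. The strict inequality in (b) follows from
\eqref{eq:loss} and Lemma~\ref{lem:reflection}. Since $u=\Gamma x+v$, the linear
estimate on unit intervals, Lemma~\ref{lem:reflection}, and
Remark~\ref{rem:restart} give
\[
\E\int_k^{k+1}u^2\,dt
\le K_1\Bigl(\E\|x(k)\|^2+\E\int_k^{k+1}v^2\,dt\Bigr)
\le K_2\,\E\int_k^{k+1}v^2\,dt ,
\]
with constants independent of the load and of $k=0,1,\ldots$. Replacing $d$ by
$d-\delta$ leaves the closed loop unchanged and adds $\delta\,\E\int_0^Tu^2dt$ to
the extracted energy. For $\delta\le d/K_2$, this is absorbed by the last term in
\eqref{eq:loss}. This proves (b).

By Lemma~\ref{lem:closed}, the values of $d$ for which \eqref{eq:kyp} is feasible
form a closed half-line $[d_*,\infty)$. If $b<0$, then $d_*>0$, because
feasibility at $d=0$ would force $X_{11}=b$. Apply (b) at $d_*$. For $d$ slightly
below $d_*$, the system with $\varepsilon=0$ is port passive. Those with
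$\varepsilon\ne0$ are not, by \eqref{eq:equal} and
Proposition~\ref{prop:known}.
\end{proof}

The dimensions are minimal. For $n=1$, either $C\ne0$ and
Theorem~\ref{thm:criterion} applies with $\mathcal N=\emptyset$, or $C=0$ and the
state does not affect the energy.

\section{Complexity of port passivity}
\label{sec:complexity}

In the following construction, the load chooses the intensities of several noise
sources and thereby determines what it can observe. We reduce from the
NP-complete partition problem \cite{Karp}: given integers $a_1,\ldots,a_N$,
decide whether $\sum_ia_is_i=0$ for some signs $s_i\in\{\pm1\}$.

\subsection{The system associated with a partition problem}

Set
\[
S=N+1+\sum_{i=1}^N|a_i|,\qquad \gamma=\frac1{10S^2},\qquad
\delta=\frac{\gamma^2}{3200}.
\]
The states are $\xi=(\xi_0,\ldots,\xi_N)$ and scalars $\zeta_i,\eta_i$. The
inputs are $w\in\R^{N+1}$ and scalars $u_i$, where $1\le i\le N$. Write
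$\alpha_i=\xi_0+\xi_i$, $\beta_i=\xi_0-\xi_i$, and
$a(\xi)=\sum_{i=1}^Na_i\xi_i$. Define the symmetric matrix $M$ by
\[
\xi^\top M\xi=\sum_{i=1}^N\bigl(2\alpha_i^2+\tfrac52\beta_i^2\bigr)
+a(\xi)^2-\delta\|\xi\|^2 ,
\]
so that $M\succ I$. With independent Brownian motions $W_i,W_i'$, consider
\begin{equation}
\label{eq:partition}
\begin{aligned}
\dot\xi&=w-\xi, & y_0&=\tfrac12\bigl(w+(M-I)\xi\bigr),\\
d\zeta_i&=(u_i-\zeta_i+2\eta_i)\,dt+\alpha_i\,dW_i,\qquad
& y_i&=\tfrac12u_i+4\zeta_i,\\
d\eta_i&=-\eta_i\,dt+\beta_i\,dW_i' .
\end{aligned}
\end{equation}
The output $y_0$ is paired with $w$. The coefficients are rational and computable
in polynomial time. The system is a cascade of stable systems and is reachable.
Moreover $(C,A)$ is observable, all $B_j$ vanish, and $D+D^\top=I$.

Put $v_i=u_i+2\zeta_i-\eta_i$ and
\[
V=\tfrac12\xi^\top(I+M)\xi
+\sum_i\bigl(2\zeta_i^2+2\zeta_i\eta_i+\tfrac52\eta_i^2\bigr)\ge0,
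\qquad
\ell=\|\dot\xi\|^2+a(\xi)^2+\sum_iv_i^2 .
\]
The first term of $V$ has derivative $2w^\top y_0-\|\dot\xi\|^2-\xi^\top M\xi$.
The $i$th summand has drift $2u_iy_i-v_i^2+2\alpha_i^2+\frac52\beta_i^2$. Adding
these gives
\begin{equation}
\label{eq:partition-balance}
2\mathcal E_T=V(x_0)-\E[V(x(T))]-\E\int_0^T\bigl(\ell-\delta\|\xi\|^2\bigr)dt .
\end{equation}
We bound the loss by Le Cam's two-point method, see \cite[Chapter~2]{Tsybakov}.

\begin{lemma}
\label{lem:no-instance}
If the partition problem has no solution, then
\[
\E\int_0^1\ell\,dt\ge4\delta\|\xi(0)\|^2
\]
for all initial states and all loads.
\end{lemma}

\begin{proof}
By scaling, assume $\|\xi(0)\|=1$. At time zero, either
$|a(\xi)|\ge2\gamma S$, or $|\alpha_i|,|\beta_i|\ge3\gamma$ for some $i$.
Otherwise there would be signs with $|\xi_i-s_i\xi_0|<3\gamma$ for all $i$. Since
$|\sum_ia_is_i|\ge1$, this would give $|\xi_0|\le5\gamma S$ and then
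$\|\xi\|\le8\gamma S^2<1$.

Let $L=\int_0^1\ell\,dt$, and let $\tau$ be the first time at which
$\|\xi(t)-\xi(0)\|=\gamma$. By the Cauchy--Schwarz inequality, $L<\gamma^2$
implies $\tau>1$. In the first of the two cases, $|a(\xi)|\ge\gamma$ up to time
$\tau$. Hence $L\ge\gamma^2$ almost surely, which suffices.

In the second case, $|\alpha_i|,|\beta_i|\ge\gamma$ up to time $\tau$. Put
$\phi(t)=\gamma t/4$. On $[0,\tau\wedge1]$, modify two of the Brownian motions by
\[
d\overline W_i=dW_i-\frac{2\phi}{\alpha_i}\,dt,
\qquad
d\overline W{}_i'=dW_i'+\frac{\dot\phi+\phi}{\beta_i}\,dt ,
\]
and leave all other increments unchanged. Both drifts are bounded by $\frac12$.
By Girsanov's theorem, $\overline W$ is a Brownian motion under an equivalent
measure $\overline\PP$, and the second moment of $d\PP/d\overline\PP$ under
$\overline\PP$ is at most $e^{1/2}<2$.

Drive the closed loop by $\overline W$ and call its loss $\overline L$. The law
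of $\overline L$ under $\overline\PP$ is that of $L$ under $\PP$. Up to time
$\tau\wedge1$, the new solution arises from the old one by replacing $\eta_i$
with $\eta_i+\phi$. Indeed, this substitution solves the equations and changes
neither the outputs nor the inputs. Thus $v_i$ is replaced by $v_i-\phi$. Since
\[
\|\phi\|_{L^2(0,1)}=\frac{\gamma}{\sqrt{48}}\ge\frac{2\gamma}{\sqrt{200}},
\]
the inequality $L<\gamma^2/200$ implies $\overline L\ge\gamma^2/200$. For
$p=\PP(L\ge\gamma^2/200)$ we obtain
\[
1-p\le\PP(\overline L\ge\gamma^2/200)\le\sqrt{2p}.
\]
Hence $p\ge\frac14$ and $\E L\ge\gamma^2/800=4\delta$.
\end{proof}

\subsection{Hardness}

\begin{theorem}
\label{thm:hard}
It is coNP-hard to decide whether a system \eqref{eq:system} with rational
coefficients is port passive, where $n$, $m$, and $q$ are part of the input. This
remains true for stable, reachable systems with $(C,A)$ observable,
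$D+D^\top=I$, and $B_1=\dots=B_q=0$.
\end{theorem}

\begin{proof}
We show that \eqref{eq:partition} is port passive if and only if the partition
problem has no solution.

Suppose that there is no solution. For $k=0,1,\ldots$,
Lemma~\ref{lem:no-instance} and Remark~\ref{rem:restart} give
\[
\delta\,\E\int_k^{k+1}\|\xi\|^2dt
\le2\delta\,\E\|\xi(k)\|^2+2\delta\,\E\int_k^{k+1}\|\dot\xi\|^2dt
\le\E\int_k^{k+1}\ell\,dt .
\]
Any load can be extended by zero to an integer horizon. Thus
\eqref{eq:partition-balance} yields $\Hp\le V/2$.

Now let $s$ be a solution. Start from $\xi=(1,s_1,\ldots,s_N)$ and
$\zeta_i=\eta_i=0$, and keep $w=\xi$. Then $\xi$ is constant and $a(\xi)=0$. If
$s_i=1$, then $\beta_i=0$ and $\eta_i\equiv0$. If $s_i=-1$, then $\alpha_i=0$, and
$\eta_i(t)$ is determined by the past input, the value $\zeta_i(t)$, and the left
derivative of $\zeta_i$ at $t$. Every sampled version of the feedback
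$u_i=\eta_i-2\zeta_i$ is therefore realized by a load. As the sampling period
tends to zero, states and inputs converge in mean square on $[0,T]$ to those of
the unsampled feedback. For the latter, $\ell=0$ and $\E[V(x(T))]$ is bounded in
$T$. By \eqref{eq:partition-balance}, the extracted energy is unbounded as
$T\to\infty$.
\end{proof}

\section{Conclusions}

For generic linear systems with multiplicative noise, the least KYP solution
describes the supremum of the energy that can be drawn using port measurements
alone. One output suffices for any number of noise sources, but the load may have
to be nonlinear. For exceptional systems, part of the storage is inaccessible,
and port passivity may hold without a KYP solution. In the reachable case, such
passivity is destroyed by arbitrarily small perturbations.

Our criterion is sufficient only, and it does not identify the exceptional set
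exactly. The argument also gives no bound on the sampling rate or the measurement
precision that a load needs in order to reach a prescribed fraction of the
available storage.

\end{document}
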